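\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{^{\rm T}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}

\title{Incomplete Factorization by Random Walks: A Short Proof\\
for Irreducibly Diagonally Dominant Symmetric M-Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Qian and Sapatnekar:
for a symmetric, irreducibly diagonally dominant M-matrix, the end points and
return counts of random walks form an incomplete LDL factorization.
The sampled triangular factor is unbiased, its non-zero pattern lies inside that
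of the exact factor, and both sampled factors converge almost surely.
The proof takes the expectation of one telescoping sum.
It needs no stochastic solver, Gaussian elimination, censored Markov chain,
or characterization of fill.
The same computation covers real or complex matrices that are irreducibly
diagonally dominant by rows and by columns; when the signs of the entries are
arbitrary, the pattern statement refers to the symbolic factors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The speed of an iterative solver for a large sparse system
$A\mathbf{x}=\mathbf{b}$ depends on its preconditioner.
When $A$ is symmetric and positive definite, it has an exact factorization
$LDL\T$, with $L$ unit lower triangular and $D$ diagonal, but $L$ is often too
dense to store.
A common preconditioner is therefore an \emph{incomplete} LDL factorization:
approximations $\hat L$ and $\hat D$ such that $\hat L$ is zero wherever $L$ is zero,
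and preferably in many other places.

Following Qian and Sapatnekar \cite{qs06}, we call a symmetric, irreducibly
diagonally dominant M-matrix an \emph{R-matrix}.
Its diagonal entries are positive, its other entries are non-positive,
its graph is connected, and its row sums are non-negative and not all zero.
Until Section~\ref{sec:extension}, $A$ is an R-matrix of dimension $N$.

The main theorem of \cite[Section~3]{qs06}, whose journal version is \cite{qs08},
produces an incomplete LDL factorization of an R-matrix, in reversed ordering, by
simulation.
From each node one runs random walks, and stops each of them at the first node with a
smaller index.
The frequencies of the end points give $\hat L$, and the numbers of visits to the
starting nodes give $\hat D$.
Our contribution is a simpler proof of this result.
We write the displacement of a walk as the sum of its steps and take expectations;
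this yields the exact factors, and the non-zero pattern is then read off.
The approximate equalities of \cite{qs06} are given a precise meaning in
Theorem~\ref{thm:main}, as identities between means and as almost sure limits.
The advantage over other preconditioners reported in \cite{qs06} rests on a
qualitative argument and on experiments; it is not part of the theorem, and is not
treated here.

Earlier work on the subject falls into two lines.
The first is Monte Carlo linear algebra.
Forsythe and Leibler \cite{forsythe} and Wasow \cite{wasow} estimated entries of an
inverse matrix by random walks.
Qian and Sapatnekar turned the records kept by such a solver into a preconditioner,
and Wang \cite{wang} later proposed a deterministic variant.

The second line is the factorization of $I-P$, where $P$ is the transition matrix of a
Markov chain.
It grew out of the state reduction algorithm of Grassmann, Taksar and Heyman \cite{gth}.
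That the exact triangular factors consist of hitting probabilities and expected visit
counts is known from the work of Grassmann \cite{grassmann}, Heyman \cite{heyman},
and Zhao, Li and Braun \cite{zlb}, and is now called the RG-factorization.
Recent accounts are \cite{buzhao}\cite{hunter}\cite{zhao}; Vigon \cite{vigon} gives
another treatment and relates it to Wiener--Hopf factorization.
For symmetric conductances, a related factorization of the Green function appears as a
discrete Hadamard formula in \cite{hmp}.

The two tools used below are also classical.
The telescoping identity is the discrete form of Dynkin's formula, known as the
conservation equation for occupation measures \cite{lw}\cite{pitman}.
The remark that a symmetric triangular matrix is diagonal is the textbook way to pass
from LU to LDL \cite[Section~4.1]{gvl}.
Both steps are carried out in full, and the point of this paper is that they suffice.

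\section{The Random Walk Construction}
\label{sec:game}

This section recalls the construction of \cite{qs06}.
The prices and awards of the original game play no part in the proof and are left out,
and its initial home nodes are merged into a single node $0$.

\subsection{The Walks}
\label{subsec:walks}

The nodes are $0,1,\ldots,N$.
A walker at node $i\ge1$ moves to node $j$ with probability $p_{i,j}$, where
\begin{equation}
p_{i,j}=-\frac{A_{i,j}}{A_{i,i}}\quad(j\ne0,i),\qquad
p_{i,i}=0,\qquad
p_{i,0}=1-\sum_{j\ge1}p_{i,j}.
\label{eq:p}
\end{equation}
These numbers are non-negative for an R-matrix.
A \emph{walk from node $k\ge1$} is a trajectory $X_0=k,X_1,\ldots,X_\tau$, stopped at the
first time $\tau$ with $X_\tau<k$.

The graph is connected and some row sum is positive, so every node has a route to $0$
of at most $N$ steps, each of positive probability.
Let $\varepsilon>0$ be the least probability among these $N$ routes.
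Then $P[\tau>nN]\le(1-\varepsilon)^n$ for all $n$, and therefore $E[\tau]<\infty$.

\subsection{The Journey Record}
\label{subsec:record}

Let $\e_1,\ldots,\e_N$ be the unit row vectors of length $N$, and put $\e_0=\mathbf{0}$.
For a walk from node $k$ we record its displacement and its weighted visits:
\begin{equation}
\y=\e_k-\e_{X_\tau},\qquad
\z=\sum_{t=0}^{\tau-1}\frac{\e_{X_t}}{A_{X_t,X_t}}.
\label{eq:yz}
\end{equation}
For each $k$, run a fixed number $M_k\ge1$ of independent walks from $k$, and let the
$k^{\rm th}$ rows of $Y$ and $Z$ be the averages of $\y$ and $\z$ over these walks.
If $H_{k,i}$ of the walks end at $i$, and together they visit $i$ a total of $J_{k,i}$
times before stopping, with time $0$ included, then
\[
Y_{k,i}=-\frac{H_{k,i}}{M_k}\quad(1\le i<k),\qquad
Z_{k,i}=\frac{J_{k,i}}{M_kA_{i,i}}\quad(i\ge k).
\]
These are the matrices $Y$ and $Z$ of \cite{qs06}.
By the stopping rule, $Y$ is unit lower triangular, and $Z$ is upper triangular with
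$Z_{k,k}\ge1/A_{k,k}>0$.
The same is true of their means $\bar Y$ and $\bar Z$, whose $k^{\rm th}$ rows are
$E[\y]$ and $E[\z]$.

\section{Proof of the Factorization Theorem}
\label{sec:proof}

Section~\ref{subsec:mean} shows that the mean of the journey record is the exact
factorization.
Section~\ref{subsec:pattern} deduces the non-zero pattern, and
Section~\ref{subsec:limit} passes to the limit and states the theorem.

\subsection{The Factorization in the Mean}
\label{subsec:mean}

By (\ref{eq:p}), the mean displacement in one step from node $i$ is the
$i^{\rm th}$ row of $A$ divided by $A_{i,i}$:
\begin{equation}
\sum_{j=0}^{N}p_{i,j}\,(\e_i-\e_j)=\frac{\e_i}{A_{i,i}}\,A.
\label{eq:step}
\end{equation}
Write $\y$ as the sum of its steps.
The event $t<\tau$ is determined by $X_0,\ldots,X_t$, so we may condition the
$t^{\rm th}$ term on these and apply (\ref{eq:step}):
\begin{equation}
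E[\y]=E\Bigl[\,\sum_{t<\tau}\bigl(\e_{X_t}-\e_{X_{t+1}}\bigr)\Bigr]
=E\Bigl[\,\sum_{t<\tau}\frac{\e_{X_t}}{A_{X_t,X_t}}\,A\Bigr]=E[\z]\,A.
\label{eq:telescope}
\end{equation}
Expectations may be taken term by term because the terms are bounded and
$E[\tau]<\infty$.
Stacking these rows for $k=1,\ldots,N$ gives
\begin{equation}
\bar Y=\bar ZA.
\label{eq:key}
\end{equation}

Consequently $\bar Z\bar Y\T=\bar ZA\bar Z\T$.
The left side is upper triangular with diagonal entries $\bar Z_{k,k}$, and the right
side is symmetric.
Both therefore equal $\Lambda=\diag(\bar Z_{1,1},\ldots,\bar Z_{N,N})$, and
\begin{equation}
\bar Z^{-1}=\bar Y\T\Lambda^{-1},\qquad
A=\bar Z^{-1}\bar Y=\bar Y\T\Lambda^{-1}\bar Y.
\label{eq:udl}
\end{equation}
To put the lower triangular factor on the left, we number the nodes backwards.

\begin{definition}
For a square matrix $B$ of dimension $N$, let $\rev(B)_{i,j}=B_{N+1-i,N+1-j}$.
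\end{definition}

This is conjugation by a permutation matrix.
It respects products, inverses and transposes, and it exchanges upper and lower
triangular matrices.
Applied to (\ref{eq:udl}), it gives the following lemma.\footnote{The factors of a
nonsingular matrix are unique. Suppose $L_1D_1U_1=L_2D_2U_2$, with unit triangular outer
factors and diagonal middle factors. Then $L_2^{-1}L_1=D_2U_2U_1^{-1}D_1^{-1}$ is both
unit lower triangular and upper triangular, so it is $I$. Hence $D_1U_1=D_2U_2$, and
comparing diagonals gives $D_1=D_2$ and then $U_1=U_2$.}

\begin{lemma}
\label{lem:mean}
The exact factorization $\rev(A)=LDL\T$ has $L=\rev(\bar Y)\T$ and
$D^{-1}=\rev(\Lambda)$.
\end{lemma}

\subsection{The Non-zero Pattern}
\label{subsec:pattern}

Suppose that $Y_{k,i}\ne0$ with $i<k$.
Then one of the simulated walks leads from $k$ to $i$.
This walk has finitely many steps, each of positive probability, so
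$-\bar Y_{k,i}=P[X_\tau=i]>0$.
In view of Lemma~\ref{lem:mean}, we have proved the following.

\begin{lemma}
\label{lem:pattern}
The matrix $\hat L=\rev(Y)\T$ is zero wherever $L$ is zero.
\end{lemma}

\subsection{The Diagonal Factor and the Limit}
\label{subsec:limit}

The diagonal factor of \cite{qs06} is obtained by replacing $\bar Z_{k,k}$ with $Z_{k,k}$
in Lemma~\ref{lem:mean}:
\[
\hat D=\rev\Bigl(\diag\Bigl(\frac1{Z_{1,1}},\ldots,\frac1{Z_{N,N}}\Bigr)\Bigr),
\qquad \frac1{Z_{k,k}}=\frac{M_kA_{k,k}}{J_{k,k}}>0.
\]
As more walks are added from every node, the strong law of large numbers gives
$Y\to\bar Y$ and $Z\to\bar Z$ almost surely.
Since $\bar Z$ is invertible, also $Z^{-1}\to\bar Z^{-1}$.
Together with (\ref{eq:udl}) and the two lemmas, this completes the proof of the theorem.

\begin{theorem}[Qian and Sapatnekar]
\label{thm:main}
Let $A$ be an R-matrix, let $\rev(A)=LDL\T$ be the exact LDL factorization, and build
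$\hat L$ and $\hat D$ from $M_k\ge1$ independent walks from each node $k$.
Then $\hat L\hat D\hat L\T$ is an incomplete LDL factorization of $\rev(A)$, in the
following sense.
\begin{enumerate}
\item
For every outcome of the walks, $\hat L$ is unit lower triangular, its non-zero pattern
is contained in that of $L$, and $\hat D$ has positive diagonal entries.
\item
For any fixed $M_1,\ldots,M_N$, we have $E[\hat L]=L$ and $E[\hat D^{-1}]=D^{-1}$.
\item
Almost surely, as $\min_kM_k\to\infty$,
\[
\hat L\to L,\qquad \hat D\to D,\qquad \rev(Z^{-1})\to LD,\qquad Z^{-1}Y\to A.
\]
\end{enumerate}
\end{theorem}

In particular $\hat L\hat D\hat L\T$ is always symmetric and positive definite, as the
conjugate gradient method requires of a preconditioner.

\section{Comparison with Earlier Proofs}
\label{sec:compare}

This section identifies the steps of earlier arguments that are no longer
needed.\footnote{The comparison is with the arguments in
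\cite{buzhao}\cite{hunter}\cite{qs06}\cite{zhao}. The full texts of the other works in
Section~\ref{sec:intro}, among them \cite{qs08}\cite{vigon}\cite{wang}, were not
consulted; they are cited for their results.}

The proof in \cite{qs06} first develops a stochastic solver, in which each computed
unknown is fed back as an award for later walks.
From the accuracy of that solver for all right-hand sides it infers $Z^{-1}Y\approx A$.
It then passes from an approximate product to approximate factors by uniqueness of the LU
factorization, a step that implicitly needs continuity of the factors as well.
For the pattern it quotes the description of fill by reachable sets \cite{georgeliu},
and it derives the diagonal separately.
Equation (\ref{eq:key}) is the exact form of the relation $Z^{-1}Y\approx A$, and proving
it directly removes the solver, the perturbation step and the quoted theorem.
For R-matrices, the description of fill even becomes a consequence: for $i<k$, the
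probability $-\bar Y_{k,i}$ is positive exactly when some path from $k$ to $i$ has all its
intermediate nodes above $k$.

Lemma~\ref{lem:mean} can also be deduced from the RG-factorization.
In \cite{buzhao}\cite{zhao}, that route has three stages.
\begin{itemize}
\item
A chain watched only on a subset of its states is again a Markov chain, whose transition
matrix is given by a Schur complement.
\item
The hitting probabilities and visit counts are invariant under such censoring.
\item
The recursion that eliminates one state is unrolled, and the result is matched with the
entries of a product of three matrices.
\end{itemize}
The finite, algebraic proof in \cite[Theorem~5.1]{hunter} performs the third stage; its
factors are defined by elimination, and still have to be identified with statistics of
walks.
The censoring method also handles infinite chains, which we do not consider.

None of the three stages occurs in Section~\ref{sec:proof}.
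The reason is the choice of the identity to be verified.
The formula $A=\bar Y\T\Lambda^{-1}\bar Y$ involves products and quotients of
expectations, summed over all starting nodes.
Each row of $\bar Y=\bar ZA$ is linear in the record of a single walk, and so it can be
checked one step at a time.

\section{Implementation Variants}
\label{sec:implement}

Section~5 of \cite{qs06} modifies the sampling in several ways.
We note how each modification fits the proof.
\begin{itemize}
\item
\emph{Adaptive stopping.}
If $M_k$ depends on the observed walks, part~1 of Theorem~\ref{thm:main} still holds,
because it holds for every outcome.
Part~3 holds whenever all the $M_k$ tend to infinity.
Part~2 is asserted only for fixed $M_k$.
\item
\emph{Exact one-step walks.}
Let $q=P[\tau>1]=\sum_{j>k}p_{k,j}$.
This variant takes the $k^{\rm th}$ row of $Y$ to be the known vector
$E[\y\,1_{\{\tau=1\}}]$, plus $q$ times the average of $\y$ over independent walks
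conditioned on $\tau>1$, and does the same for $Z$.
The second term is omitted if $q=0$.
The means are unchanged, $Z_{k,k}\ge1/A_{k,k}$ still holds, and every off-diagonal
non-zero of $Y$ still comes from a walk of positive probability.
Hence all three parts remain true.
\item
\emph{Reused walks.}
A segment extracted from a longer walk is itself a walk of positive probability, so
part~1 is unaffected.
The other parts use no independence between walks with different starting nodes.
\item
\emph{Ordering.}
A symmetric permutation of an R-matrix is an R-matrix, so the theorem holds for any
ordering chosen in advance.
\end{itemize}

\section{Extensions}
\label{sec:extension}

We now treat the two generalizations in \cite[Section~7]{qs06}.
Throughout this section, $A$ is irreducibly diagonally dominant by rows and by columns.
That is, $A$ is irreducible, $|A_{i,i}|\ge\sum_{j\ne i}|A_{i,j}|$ for all $i$ with strict
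inequality for some $i$, and the same holds for $A\T$.

\subsection{Matrices Without Symmetry}
\label{subsec:asym}

Suppose first that $A$ has positive diagonal and non-positive off-diagonal entries.
Let $Y'$ and $Z'$ be the journey record of the walks for $A\T$.
Symmetry was not used for (\ref{eq:key}), so $\bar Y=\bar ZA$ and $\bar Y'=\bar Z'A\T$.
Hence
\[
\bar Z(\bar Y')\T=\bar ZA(\bar Z')\T=\bar Y(\bar Z')\T.
\]
The first product is upper triangular and the last is lower triangular.
All three therefore equal $\Lambda$, and $\bar Z'$ has the same diagonal as $\bar Z$.
It follows that $\bar Z^{-1}=(\bar Y')\T\Lambda^{-1}$ and
$A=(\bar Y')\T\Lambda^{-1}\bar Y$.
Thus the exact factorization $\rev(A)=LDU$, with $L$ and $U$ unit triangular, has
\begin{equation}
L=\rev(\bar Y')\T,\qquad D^{-1}=\rev(\Lambda),\qquad U=\rev(\bar Y).
\label{eq:ldu}
\end{equation}
Sections~\ref{subsec:pattern} and~\ref{subsec:limit} apply without change to
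$\hat L=\rev(Y')\T$, $\hat D$ and $\hat U=\rev(Y)$.

\subsection{Walks with Scaling Factors}
\label{subsec:scaling}

Now let the entries of $A$ be real or complex, with no sign condition.
Run the walks of the comparison matrix $C$, which has $C_{i,i}=|A_{i,i}|$ and
$C_{i,j}=-|A_{i,j}|$ for $i\ne j$.
Attach to each step $i\to j$ a factor $s_{i,j}$ of modulus one, such that
$p_{i,j}s_{i,j}=-A_{i,j}/A_{i,i}$ for $j\ne0,i$, and $s_{i,0}=s_{i,i}=1$.
Let $W_t$ be the product of the factors of the first $t$ steps, with $W_0=1$, and replace
$\e_{X_t}$ by $W_t\e_{X_t}$ in (\ref{eq:yz}) for $0\le t\le\tau$.
Equation (\ref{eq:step}) becomes
\[
\sum_{j=0}^{N}p_{i,j}\,(\e_i-s_{i,j}\e_j)=\frac{\e_i}{A_{i,i}}\,A.
\]
Since $W_t$ is determined by $X_0,\ldots,X_t$ and $|W_t|=1$, the computation
(\ref{eq:telescope}) applies to the terms $W_t\e_{X_t}-W_{t+1}\e_{X_{t+1}}$, and again
gives $\bar Y=\bar ZA$.
As $\det\bar Y=1$, the triangular matrix $\bar Z$ has non-zero diagonal entries.
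Doing the same for $A\T$, we obtain (\ref{eq:ldu}) as before, and convergence follows from
the strong law.
A sampled $Z_{k,k}$ may now vanish, but almost surely it is non-zero for all large $M_k$.

An off-diagonal non-zero of $Y$ or $Y'$ still requires a walk with the corresponding end
points.
By Section~\ref{subsec:asym}, applied to $C$, the patterns of $\hat L$ and $\hat U$
therefore lie inside those of the exact factors of $\rev(C)$.
In particular they lie inside the \emph{symbolic} patterns for $\rev(A)$, which consist of
the positions that are non-zero in the factors of some matrix with the pattern of $\rev(A)$.
The word ``symbolic'' cannot be dropped, because entries of the exact factors may cancel.
For
\[
A=\begin{bmatrix}4&1&2\\1&4&2\\2&2&4\end{bmatrix}
\]
we have $A_{2,1}-A_{2,3}A_{3,1}/A_{3,3}=0$, and so $\bar Y_{2,1}=0$; yet $M_2=1$ and the
walk $2\to1$ give $Y_{2,1}=1$.

For matrices that are irreducibly diagonally dominant by rows and by columns, we have thus
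proved the following.
\begin{itemize}
\item
The matrices $\hat L$, $\hat U$ and $\rev(\diag(Z_{1,1},\ldots,Z_{N,N}))$ are unbiased
estimates of $L$, $U$ and $D^{-1}$ for fixed numbers of walks, and they converge to these
almost surely as all the numbers of walks tend to infinity.
\item
The patterns of $\hat L$ and $\hat U$ lie inside the symbolic patterns of the factors.
If $A$ has positive diagonal and non-positive off-diagonal entries, they lie inside the
actual patterns of $L$ and $U$.
\end{itemize}
No claim is made for matrices without diagonal dominance, a case that \cite{qs06} also
leaves open.

\end{document}
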